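\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aw}{\mathrm{aw}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\cvx}{\mathrm{cvx}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\PRL}{\mathrm{PRL}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}

\begin{document}
\title{The SNR Cost of Noise-Aware Attacks and of Pairwise Linear Defenses in Multi-Class Gaussian Hypothesis Testing}
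\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two classes in white Gaussian noise under $\ell_\infty$-bounded attacks, a linear classifier is minimax, and the adversary gains nothing by seeing the noise. Puranik, Madhow and Pedarsani extend this classifier to $M$ classes as the Pairwise Robust Linear (PRL) classifier, and evaluate it against noise-aware and noise-agnostic adversaries. We determine how far both binary facts can fail for $M$ classes. We measure the signal-to-noise ratio (SNR) that a deterministic classifier needs to keep every class-conditional error at most $\delta\le 1/8$, and take the worst case over class means, attack budget and dimension. A union bound limits each loss to a factor $U$ of order $\rho=\log(M/\delta)/\log(1/\delta)$. We show that, up to an additive constant, $U$ is the exact cost of revealing the noise to the adversary. It is also the exact loss, against a noise-agnostic adversary, of the best classifier with convex decision regions. Against a noise-aware adversary, PRL loses a factor of order $\rho$, but pairwise hyperplanes chosen jointly by a convex program lose only $O(\sqrt\rho)$. A matching example shows that convex decision regions cannot improve on this order.
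\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{small} perturbation of its input can make an accurate neural network misclassify~\cite{szegedy}, and it is rarely known how well the best defense could do. Gaussian hypothesis testing is a model in which this question can be answered. With two classes in white noise and an $\ell_\infty$-bounded attack, a linear classifier is minimax~\cite{bhagoji}, and its error does not depend on whether the adversary sees the noise.

Puranik, Madhow and Pedarsani~\cite{pmp} take this model to $M$ classes, with a defense based on the generalized likelihood ratio test (GLRT). Since no minimax rule is available for comparison, they introduce the \emph{Pairwise Robust Linear} (PRL) classifier. It runs the binary minimax test on every pair of classes and accepts a class that wins all of its tests. They evaluate both rules against a \emph{noise-aware} adversary, who sees the noise before attacking, and a \emph{noise-agnostic} one, who does not. They point out that PRL need not be minimax, and their ternary experiment shows little difference between the two adversaries. They do not determine how large either gap can be.

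In this paper we determine both gaps, and how much of the first can be recovered by choosing better hyperplanes. We consider deterministic classifiers, require every class-conditional error to be at most $\delta\le1/8$, and compare the SNRs at which this is possible. All comparisons are worst cases over the class means, the attack budget and the dimension. The answers involve
\begin{equation}\label{eq:U}
q=Q^{-1}(\delta),\qquad U=\Big(\frac{Q^{-1}(\delta/(M-1))}{q}\Big)^2,\qquad \rho=\frac{\log(M/\delta)}{\log(1/\delta)} .
\end{equation}
The factor $U$, which is of order $\rho$, is what a union bound over competing classes costs. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Worst-case SNR penalty relative to the minimax classifier for the same adversary}
\label{tab}
\begin{tabular}{lcc}
\hline
 & Noise-agnostic & Noise-aware\\ \hline
PRL classifier & $U-O(1)$ & $\Theta(\rho)$\\
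Best pairwise linear classifier & $U-O(1)$ & $\Theta(\sqrt\rho)$\\
Best classifier with convex decision regions & $U-O(1)$ & $\Theta(\sqrt\rho)$\\ \hline
\end{tabular}
\end{table}

The square root arises as follows. Suppose some classifier withstands a noise-aware adversary at noise level $1$, and we want hyperplanes that work at level $\tau$. A union bound takes care of competitors farther away than $r\approx\tau\sqrt{\log M}$. For nearer ones, we show that the given classifier can be replaced, within distance $r$ of each class, by one with convex regions, provided that $\tau r$ is small. Both requirements hold when $\tau^{-2}$ is of order $\sqrt{\log M}$.

\vspace*{0.2cm}\noindent{\bf Contributions:}
\begin{itemize}
\item The worst-case SNR cost of revealing the noise to the adversary lies between $U-2/q^2$ and $U$. The same bounds hold for the loss of convex decision regions against a noise-agnostic adversary (Proposition~\ref{prop:ag}).
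\item Any classifier that withstands a noise-aware adversary can be replaced by a pairwise linear one at an SNR cost of at most $7\sqrt\rho$. This holds for arbitrary compact convex uncertainty sets (Proposition~\ref{prop:linearize}). For $\ell_\infty$ attacks we give a convex program whose solution achieves this order (Proposition~\ref{prop:program}).
\item The order $\sqrt\rho$ is optimal for convex decision regions (Proposition~\ref{prop:convex}). On a related example, both multi-class rules of~\cite{pmp}, PRL and GLRT, lose order $\rho$ against a noise-aware adversary (Proposition~\ref{prop:prl}). For fixed $\delta$, these examples have dimension polylogarithmic in $M$.
\end{itemize}

\noindent{\bf Notation:} Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. The vector $\bZ$ is standard Gaussian, $\Phi$ is the standard normal distribution function, and $Q=1-\Phi$. The double-sided ReLU $g_\epsilon(x)=\mathrm{sign}(x)\max(0,|x|-\epsilon)$ acts coordinate-wise.

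\section{Related Work}

The binary minimax classifier is derived in~\cite{bhagoji} by optimal transport. Imbalanced classes and three collinear classes are treated in~\cite{dobriban}. For general multi-class problems, \cite{dai} characterizes the optimal adversarial loss through a conflict hypergraph. These works do not bound the SNR lost by linear boundaries as the number of classes grows.

The closest general results are those of Goldenshluger, Juditsky and Nemirovski~\cite{gjn,jn} on testing convex hypotheses. They test each pair with the likelihood ratio of its two closest distributions, and combine the tests by a union bound with optimized thresholds. For cubes in Gaussian noise, their pairwise directions are those of PRL. The resulting guarantee loses a factor of order $\rho$, and it is the best we know of for pairwise linear classifiers. We show that it cannot be improved for a noise-agnostic adversary, and that its square root is the right order for a noise-aware one. Separations between oblivious and adaptive adversaries are known in a different model, mean testing with a fraction of corrupted samples~\cite{canonne}.

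Our proofs borrow from signal detection. The second moment of a Gaussian mixture, and the ability of an energy detector to find signals of norm $n^{1/4}$ in dimension $n$, are classical~\cite{ingster}. The gap between averaging tests and maximum tests, which underlies our example for PRL, is studied in~\cite{addario}. Recent papers~\cite{apv,zheng} relate the detectability of a set of shifts to the overlaps of priors on that set. In particular, \cite{zheng} uses the minimum of the second moment over priors, together with linear certificates for it. Lemma~\ref{lem:convex} uses the same minimization to extract a convex set from an arbitrary set of large Gaussian measure, a task in the spirit of Talagrand's convexity problem~\cite{talagrand}.

\section{Pairwise Linear Defenses}\label{sec:model}

We use the model of~\cite{pmp}:
\[
\mathcal H_k:\ \mathbf X=\bmu_k+\mathbf e+\sigma\bZ,\qquad \|\mathbf e\|_\infty\le\epsilon,\qquad k=1,\dots,M .
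\]
The attacked mean ranges over the cube $K_k=\bmu_k+[-\epsilon,\epsilon]^d$. We assume that the cubes are disjoint, since otherwise no classifier has all errors below $1/2$. A classifier is a collection of disjoint Borel decision regions $D_1,\dots,D_M$, and an observation outside all of them counts as an error. The class-conditional errors under the two adversaries are
\[
P_k^{\ag}=\sup_{\bth\in K_k}P(\bth+\sigma\bZ\notin D_k)\ \le\ P_k^{\aw}=P(\exists\,\bth\in K_k:\ \bth+\sigma\bZ\notin D_k).
\]
The last event is analytic, hence Lebesgue measurable.

\vspace*{0.2cm}\noindent{\bf Families of classifiers:} A classifier is \emph{convex} if every $D_k$ is convex. It is \emph{pairwise linear} if
\[
D_k=\bigcap_{j\ne k}\{\bx:\ip{\bw_{kj}}{\bx}<b_{kj}\},\qquad (\bw_{jk},b_{jk})=-(\bw_{kj},b_{kj}).
\]
In terms of the margins $\xi_{kj}=b_{kj}-\max_{\bth\in K_k}\ip{\bw_{kj}}{\bth}$, such a classifier has
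\begin{equation}\label{eq:linerr}
P_k^{\aw}=P\big(\exists j\ne k:\ \sigma\ip{\bw_{kj}}{\bZ}\ge\xi_{kj}\big).
\end{equation}
PRL takes $\bw_{kj}=g_\epsilon((\bmu_j-\bmu_k)/2)$ and $b_{kj}=\ip{\bw_{kj}}{\bmu_j+\bmu_k}/2$, so that $\xi_{kj}=\|\bw_{kj}\|^2$. The GLRT chooses the class with the smallest cost $C_k=\|g_\epsilon(\mathbf X-\bmu_k)\|^2$.

\vspace*{0.2cm}\noindent{\bf SNR penalty:} Fix $0<\delta\le1/8$. For a family $F\in\{\all,\cvx,\lin,\PRL\}$ and an adversary $a\in\{\aw,\ag\}$, let $\sigma_F^a$ be the supremum of the noise levels at which some classifier in $F$ has $\max_kP_k^a\le\delta$. Define
\[
\Gamma_F^a=\sup\big(\sigma^a_{\all}/\sigma^a_F\big)^2,\qquad \Gamma_{\rm noise}=\sup\big(\sigma^{\ag}_{\all}/\sigma^{\aw}_{\all}\big)^2 .
\]
The suprema run over all dimensions, budgets and collections of between $2$ and $M$ disjoint cubes. Clearly $1\le\Gamma^a_{\cvx}\le\Gamma^a_{\lin}\le\Gamma^a_{\PRL}$.

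Let $\Delta=\min_{j\neq k}\|g_\epsilon((\bmu_j-\bmu_k)/2)\|$, which is half the smallest distance between two cubes. A union bound in \eqref{eq:linerr}, and the Neyman--Pearson lemma for the two closest points, give
\begin{equation}\label{eq:base}
\frac{\Delta}{Q^{-1}(\delta/(M-1))}\le\sigma^{\aw}_{\PRL}\le\sigma_F^a\le\sigma^{\ag}_{\all}\le\frac\Delta q .
\end{equation}
Thus every penalty is at most $U$, and all of them equal $1$ when $M=2$.

\vspace*{0.2cm}\noindent{\bf Standard facts:} We use the following.
\begin{enumerate}
\item[(F1)] For $x\ge0$, $\frac14e^{-x^2}\le Q(x)\le\frac12e^{-x^2/2}$, and $Q(x)e^{x^2/2}$ is decreasing. For $\delta\le 1/8$ we have $q>1$ and $q^2\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$, and $\rho/8\le U\le6\rho$.
\item[(F2)] If $f$ is $L$-Lipschitz, then $\mathrm{Var}f(\bZ)\le L^2$, and each of the two events $\pm(f(\bZ)-\E f(\bZ))\ge Lt$ has probability at most $e^{-t^2/2}$~\cite{blm}.
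\item[(F3)] Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$ (Gr\"unbaum's inequality; see~\cite{lv}). Hence so does the complement of any convex set that misses the mean.
\item[(F4)] If $D_k$ is convex and $P_k^{\ag}<1/2$, then $K_k\subset D_k$. Indeed, if $\bth\notin D_k$, then $D_k$ lies in a half-space with $\bth$ on its boundary.
\end{enumerate}

\section{Noise-Agnostic Adversary}\label{sec:ag}

A nonlinear classifier can exploit the fact that a noise-agnostic adversary must commit to its attack. We construct a problem in which the attack reveals which competing class is being imitated, so that only one pairwise test has to be run. Convex classifiers cannot use this information, and a noise-aware adversary makes it worthless.

\begin{proposition}\label{prop:ag}
For $M\ge2$ and $0<\delta\le1/8$, each of $\Gamma_{\rm noise}$, $\Gamma^{\ag}_{\cvx}$, $\Gamma^{\ag}_{\lin}$ and $\Gamma^{\ag}_{\PRL}$ lies in $[U-2/q^2,\,U]$.
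\end{proposition}

\begin{IEEEproof}
The upper bounds are \eqref{eq:base}. Let $m=\lfloor M/2\rfloor$. There are $2m$ classes, written $(0,i)$ and $(1,j)$ with $i,j\in\{1,\dots,m\}$. An observation consists of two label blocks $\bx^0,\bx^1\in\R^m$ and an $m\times m$ array $\by$. Fix $\gamma\ge1$, $T>0$ and $\epsilon\ge\gamma+2T$. The nonzero entries of the class means are:
\begin{align*}
(0,i):&\quad x^0_i=\epsilon+\gamma,\qquad x^0_l=-(\epsilon+\gamma)\ \ (l\ne i),\qquad y_{il}=-(\epsilon+1)\ \ (\text{all } l);\\
(1,j):&\quad x^1_j=\epsilon+\gamma,\qquad x^1_l=-(\epsilon+\gamma)\ \ (l\ne j),\qquad y_{lj}=\epsilon+1\ \ (\text{all } l).
\end{align*}
In coordinate $y_{ij}$, the cubes $K_{(0,i)}$ and $K_{(1,j)}$ occupy $[-1-2\epsilon,-1]$ and $[1,1+2\epsilon]$. In every other coordinate their intervals overlap in length at least $\epsilon-\gamma$. Cubes in the same family are at least $2\gamma$ apart, so $\Delta=1$. By \eqref{eq:base} we need only consider $\sigma\le1/q<1$.

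\emph{A nonlinear classifier.} Let $\hat\imath$ and $\hat\jmath$ be the positions of the largest entries of $\bx^0$ and $\bx^1$. Output $(0,\hat\imath)$ if $y_{\hat\imath\hat\jmath}<0$, and $(1,\hat\jmath)$ otherwise. Consider class $(0,i)$ under a fixed attack. Then $P(\hat\imath\ne i)\le mQ(\gamma/\sigma)$. Also $\hat\jmath$ is independent of the noise in $\by$, so $P(y_{i\hat\jmath}\ge0)\le Q(1/\sigma)$. The other family is symmetric. Hence $\sigma^{\ag}_{\all}\to1/q$ as $\gamma\to\infty$, uniformly in $\epsilon$.

\emph{A constraint on the other classifiers.} Put
\[
\kappa=\frac{2(\gamma+T)}{\epsilon-\gamma},\qquad \delta'=\delta+2dQ(T),
\]
with $T$ so large that $\delta'<1/2$. Consider either an arbitrary classifier with $\max_kP_k^{\aw}\le\delta$, or a convex one with $\max_kP_k^{\ag}\le\delta$. We claim that there are sets $A_k$ with $P(\bZ\in A_k)\ge1-\delta'$ such that
\begin{equation}\label{eq:claim}
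z_{ij}-z'_{ij}\le 2(1+\kappa)/\sigma\qquad\text{for all }\bz\in A_{(0,i)},\ \bz'\in A_{(1,j)} .
\end{equation}
Here $z_{ij}$ is the coordinate of $\bz$ that corresponds to $y_{ij}$.

In the first case, take $A_k=\{\bz:\|\bz\|_\infty\le T,\ K_k+\sigma\bz\subset D_k\}$. The cubes $K_{(0,i)}+\sigma\bz$ and $K_{(1,j)}+\sigma\bz'$ are disjoint, so their intervals are disjoint in some coordinate. The relative shift in each coordinate is at most $2T\le\epsilon-\gamma$. That coordinate must therefore be $y_{ij}$, and the two intervals cannot have changed order. Thus $-1+\sigma z_{ij}<1+\sigma z'_{ij}$.

In the second case, let $\bth_k$ be the point of $K_k$ closest to the origin, so that $\|\bth_k\|_\infty\le\gamma$. Take $A_k=\{\bz:\|\bz\|_\infty\le T,\ \bth_k+\sigma\bz\in D_k\}$. Choose $\bw\ne\mathbf 0$ and $b$ with $\ip{\bw}{\bx}\le b$ on $D_{(0,i)}$ and $\ip{\bw}{\bx}\ge b$ on $D_{(1,j)}$. Write $w$ for the entry of $\bw$ in coordinate $y_{ij}$, and $\bw'$ for the remaining entries. By (F4), for every $\bu$ in the product of the overlaps of the remaining coordinates,
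\[
\ip{\bw'}{\bu}-w\le b\le\ip{\bw'}{\bu}+w .
\]
Varying $\bu$ gives $(\epsilon-\gamma)\|\bw'\|_1\le2w$. So $w>0$, and we may normalize $w=1$. The remaining coordinates then contribute at most $(\gamma+T)\|\bw'\|_1\le\kappa$ in absolute value to $\ip{\bw}{\bth_k+\sigma\bz}$ whenever $\|\bz\|_\infty\le T$. Hence $-1+\sigma z_{ij}\le b+\kappa$ and $1+\sigma z'_{ij}\ge b-\kappa$. This proves \eqref{eq:claim}.

\emph{Combining the pairs.} Let $\alpha_{ij}=\sup_{A_{(0,i)}}z_{ij}$ and $\beta_{ij}=\sup_{A_{(1,j)}}(-z_{ij})$. By independence of the coordinates, $1-\delta'\le\prod_j\Phi(\alpha_{ij})$ for each $i$, and $1-\delta'\le\prod_i\Phi(\beta_{ij})$ for each $j$. Multiplying these $2m$ inequalities, and using \eqref{eq:claim} and the log-concavity of $\Phi$, we get
\[
(1-\delta')^{2m}\le\prod_{i,j}\Phi(\alpha_{ij})\Phi(\beta_{ij})\le\Phi\big((1+\kappa)/\sigma\big)^{2m^2}.
\]
Thus both $\sigma^{\aw}_{\all}$ and $\sigma^{\ag}_{\cvx}$ are at most $(1+\kappa)/Q^{-1}(1-(1-\delta')^{1/m})$. Let $\epsilon\to\infty$, then $T\to\infty$, then $\gamma\to\infty$. This gives
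\begin{equation}\label{eq:L}
\min(\Gamma_{\rm noise},\Gamma^{\ag}_{\cvx})\ge\big(Q^{-1}(p)/q\big)^2,\qquad p=1-(1-\delta)^{1/m}.
\end{equation}
Finally, $\frac{\delta}{M-1}\le p\le\frac{8\delta}{7m}\le\frac{16}{7}\cdot\frac{\delta}{M-1}$. Since $Q(x)e^{x^2/2}$ decreases,
\[
Q^{-1}(\delta/(M-1))^2-Q^{-1}(p)^2\le2\log(16/7)<2 .
\]
\end{IEEEproof}

For $M=1000$ and $\delta=0.01$, \eqref{eq:base} and \eqref{eq:L} place all four penalties between $4.9$ and $5.3$~dB. The construction uses dimension about $M^2/4$ and a budget much larger than the noise.

\section{Noise-Aware Adversary}\label{sec:aw}

Against a noise-aware adversary the minimax benchmark is itself weaker, and hyperplanes can come much closer to it.

\begin{proposition}\label{prop:aw}
For $M\ge2$ and $0<\delta\le1/8$,
\[
\frac{\sqrt\rho}{202}\le\Gamma^{\aw}_{\cvx}\le\Gamma^{\aw}_{\lin}\le7\sqrt\rho,\qquad\qquad \frac{\rho}{101}\le\Gamma^{\aw}_{\PRL}\le6\rho .
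\]
\end{proposition}

The last inequality is \eqref{eq:base} with (F1). We prove the bound $7\sqrt\rho$ next, and the two lower bounds in Section~\ref{sec:examples}. We have not optimized the constants.

\subsection{Linearizing a robust classifier}

Suppose the noise rarely falls in a set $B$, about which nothing else is known. The following lemma describes a convex set of shifts that do not make $B$ likely, as long as they have norm at most $r$. Its proof is in Appendix~\ref{app:convex}.

\begin{lemma}\label{lem:convex}
Let $B\subset\R^d$ be measurable with $P(\bZ\in B)\le\delta$, where $0<\delta<1/4$, and let $r>0$. There is an open convex set $S$ containing $\mathbf 0$ such that:
\begin{enumerate}
\item[(i)] $P(\bv+\bZ\in B)<1/2$ for every $\bv\in S$ with $\|\bv\|\le r$;
\item[(ii)] $P(\tau\bZ\notin S)\le(4\delta)^p\exp(p^2\tau^2r^2/2)$ for all $\tau>0$ and $p\ge1$.
\end{enumerate}
\end{lemma}

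\begin{proposition}\label{prop:linearize}
Let $K_1,\dots,K_M$ be any nonempty compact convex subsets of $\R^d$, and let $0<\eta\le\delta<1/4$. Suppose some classifier has $\max_kP_k^{\aw}\le\delta$ at noise level $\sigma$. Then some pairwise linear classifier has $\max_kP_k^{\aw}\le\eta$ at noise level $\tau\sigma$, where
\begin{equation}\label{eq:tau}
\tau^{-2}=\frac{2\sqrt{\log(2/\eta)\log(M/\eta)}}{\log(1/(4\delta))}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Rescale so that $\sigma=1$, and set $r=\tau\sqrt{2\log(M/\eta)}$. Let $S_k$ be the set that Lemma~\ref{lem:convex} gives for
\[
B_k=\{\bz:\ \bth+\bz\notin D_k\text{ for some }\bth\in K_k\},
\]
and let $G_k=\{\bv\in S_k:\|\bv\|<r\}$.

If $\bx=\bth+\bv$ with $\bth\in K_k$ and $\bv\in G_k$, then part (i) gives
\[
P(\bx+\bZ\in D_k)\ge P(\bv+\bZ\notin B_k)>1/2 .
\]
For a given $\bx$, at most one class can have this property. Hence the nonempty open convex sets $K_k+G_k$ are disjoint. For each pair, choose a hyperplane with $\ip{\bw_{kj}}{\bx}<b_{kj}$ on $K_k+G_k$ and $\ip{\bw_{kj}}{\bx}>b_{kj}$ on $K_j+G_j$. These hyperplanes define a pairwise linear classifier, and its margins satisfy $\ip{\bw_{kj}}{\bv}<\xi_{kj}$ for all $\bv\in G_k$.

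It follows that the convex set $F_{kj}=\{\bv\in S_k:\ip{\bw_{kj}}{\bv}\ge\xi_{kj}\}$ misses the open ball of radius $r$. It therefore lies in a half-space at distance $r$ from the origin, and $P(\tau\bZ\in F_{kj})\le Q(r/\tau)\le\eta/(2M)$. By \eqref{eq:linerr}, an error at noise level $\tau$ requires $\tau\bZ\notin S_k$ or $\tau\bZ\in F_{kj}$ for some $j$. Part (ii) now gives, for any $p\ge1$,
\begin{equation}\label{eq:master}
P_k^{\aw}\le(4\delta)^p\exp(p^2\tau^2r^2/2)+\eta/2 .
\end{equation}
Put $\lambda=\log(1/(4\delta))$ and $p=2\log(2/\eta)/\lambda\ge1$. By \eqref{eq:tau}, $\tau^2r^2=\lambda/p$, so the first term equals $e^{-p\lambda/2}=\eta/2$.
\end{IEEEproof}

For $\eta=\delta\le1/8$ we have $\log(2/\delta)\le\frac43\log(1/\delta)$ and $\lambda\ge\frac13\log(1/\delta)$. Hence $\tau^{-2}\le4\sqrt{3\rho}\le7\sqrt\rho$, as claimed in Proposition~\ref{prop:aw}.

\subsection{Choosing the hyperplanes}

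The hyperplanes above depend on a classifier that we do not know. For cubes, hyperplanes that are as good up to a constant can be found from the class means. Consider
\begin{equation}\label{eq:program}
\begin{aligned}
W=\min_{\{\bw_{kj}\}}\ &\max_k\Big\{\E\max_{j\ne k}\ip{\bw_{kj}}{\bZ}+\sqrt{2\log(1/\delta)}\,\max_{j\ne k}\|\bw_{kj}\|\Big\}\\
\text{subject to }\ &\bw_{jk}=-\bw_{kj},\qquad \ip{\bw_{kj}}{\bmu_j-\bmu_k}-2\epsilon\|\bw_{kj}\|_1\ge2 .
\end{aligned}
\end{equation}
This is a convex program. It is feasible because the cubes are disjoint, and its minimum is attained because the objective is coercive. Minimizing each $\|\bw_{kj}\|$ separately under the same constraints gives the PRL directions. The Gaussian width term in \eqref{eq:program} additionally rewards tests of the same class for responding to the noise in a correlated way.

\begin{proposition}\label{prop:program}
Let $0<\delta\le1/8$. A minimizer of \eqref{eq:program}, with thresholds $b_{kj}=\ip{\bw_{kj}}{\bmu_j+\bmu_k}/2$, has $\max_kP_k^{\aw}\le\delta$ for all $\sigma\le1/W$. Moreover $\sigma^{\aw}_{\lin}\le6/W$. Its SNR penalty relative to $\sigma^{\aw}_{\all}$ is therefore $O(\sqrt\rho)$.
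\end{proposition}

\begin{IEEEproof}
The constraints give $\xi_{kj}\ge1$. The variable $Y_k=\max_{j\neq k}\ip{\bw_{kj}}{\bZ}$ is Lipschitz in $\bZ$ with constant $L_k=\max_{j\neq k}\|\bw_{kj}\|$. By (F2), $P(Y_k\ge W)\le\delta$, and the first claim follows from \eqref{eq:linerr}.

Conversely, take a pairwise linear classifier with $\max_kP_k^{\aw}\le\delta$ at level $\sigma$. By \eqref{eq:linerr}, its margins are positive and satisfy $\xi_{kj}\ge\sigma q\|\bw_{kj}\|$. Rescale each hyperplane so that $\xi_{kj}+\xi_{jk}=2$. This sum equals $\ip{\bw_{kj}}{\bmu_j-\bmu_k}-2\epsilon\|\bw_{kj}\|_1$, so the weights are feasible, and $L_k\le1/(\sigma q)$.

Since $\xi_{kj}\le2$, we have $P(Y_k\ge2/\sigma)\le\delta$. A mean is within one standard deviation of a median, so (F2) gives $\E Y_k\le2/\sigma+L_k$. By (F1),
\[
W\le\frac1\sigma\Big(2+\frac{1+\sqrt{2\log(1/\delta)}}{q}\Big)\le\frac{3+\sqrt6}{\sigma}<\frac6\sigma .
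\]
\end{IEEEproof}

\section{Examples and Discussion}\label{sec:examples}

Let $n=\lfloor\log_2M\rfloor-1$ and $t=\sqrt{2\log(2/\delta)}$. For $\delta\le1/8$ we have $t^2>5.5$, $\log M<(n+2)\log2\le\max(n,t^2)$, and $\frac38t^2\le\log(1/\delta)\le\frac12t^2$. Therefore
\begin{equation}\label{eq:rho}
\rho\le4\max(n/t^2,1).
\end{equation}
If $n<t^2$, the lower bounds in Proposition~\ref{prop:aw} hold because every penalty is at least $1$. We assume $n\ge t^2$ from now on.

Set $\epsilon=1/\sqrt n$ and $\ell=\lceil8n\log(n/\delta)\rceil$. For $\bs\in\{\pm1\}^n$, let $\bar\bs\in\R^{n\ell}$ repeat each entry of $\bs$ in a group of $\ell$ coordinates. An observation is $(\bx^0,\bx^1,y_0,\by)$, with two label blocks in $\R^{n\ell}$, a scalar $y_0$, and $\by\in\R^n$. The dimension is $O(n^2\log(n/\delta))$. There are $2^{n+1}\le M$ classes, with means
\begin{equation}\label{eq:example}
\bmu_{(0,\bs)}=\big(\tfrac32\epsilon\bar\bs,\ \mathbf 0,\ 0,\ \mathbf 0\big),\qquad
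\bmu_{(1,\bs)}=\big(\mathbf 0,\ \tfrac32\epsilon\bar\bs,\ a,\ b\bs\big).
\end{equation}
We always take $b>2\epsilon$, so the cubes are disjoint. The labels separate classes within a family. They do not separate the two families, since the adversary can forge a label in the unused block.

We write $Z_0$ and $\bZ_y$ for the components of $\bZ$ in $y_0$ and $\by$. Conditionally on $\mathrm{sign}(\bZ_y)=\bs$, the vector $\bZ$ has a log-concave density with mean $(\mathbf 0,\mathbf 0,0,\sqrt{2/\pi}\,\bs)$. The next lemma, proved in Appendix~\ref{app:ref}, supplies the benchmarks.

\begin{lemma}\label{lem:ref}
In problem \eqref{eq:example} with $\sigma=1$:
\begin{enumerate}
\item[(i)] if $a=0$ and $b=4\sqrt t\,n^{-1/4}$, some classifier has $\max_kP_k^{\aw}\le\delta$;
\item[(ii)] if $a=3t$ and $b=3t/\sqrt n$, some pairwise linear classifier has $\max_kP_k^{\aw}\le\delta$;
\item[(iii)] if $a=0$ and $b=3t/\sqrt n$, some classifier has $\max_kP_k^{\ag}\le\delta$.
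\end{enumerate}
\end{lemma}

\subsection{Convex decision regions}

\begin{proposition}\label{prop:convex}
In problem \eqref{eq:example} with $a=0$ and $\sigma\ge\sqrt{2\pi}\,b$, the average of $P_k^{\ag}$ over the classes is at least $1/(2e)$ for every convex classifier.
\end{proposition}

\begin{IEEEproof}
Call a class good if $P_k^{\ag}<1/2$, and let $\beta$ be the fraction of classes in family $1$ that are not good. Fix a good class $k=(0,\bs_0)$ and the point $\bp=(\frac12\epsilon\bar\bs_0,\mathbf 0,0,\mathbf 0)\in K_k$. For any good class $(1,\bs)$, (F4) gives
\[
\bp+(\mathbf 0,\epsilon\bar\bs,0,\mathbf 0)\in K_k\subset D_k,\qquad
\bp+(\mathbf 0,\tfrac12\epsilon\bar\bs,0,b\bs)\in K_{(1,\bs)}\subset D_{(1,\bs)} .
\]
The second point is the midpoint of the first and $\bp+(\mathbf 0,\mathbf 0,0,2b\bs)$. By convexity, this last point is outside $D_k$. Since $\bp\in D_k$, so is $\bp+(\mathbf 0,\mathbf 0,0,c\bs)$ for every $c\ge2b$.

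Conditionally on $\mathrm{sign}(\bZ_y)=\bs$, the mean of $\bp+\sigma\bZ$ is such a point, because $\sigma\sqrt{2/\pi}\ge2b$. By (F3), the conditional error probability is at least $1/e$. Averaging over $\bs$ gives $P_k^{\ag}\ge(1-\beta)/e$. This bound also holds for the classes in family $0$ that are not good. The average over all classes is therefore at least $\frac12[(1-\beta)/e+\beta/2]\ge1/(2e)$.
\end{IEEEproof}

Since $1/(2e)>1/8$, we get $\sigma^{\aw}_{\cvx}\le\sigma^{\ag}_{\cvx}\le\sqrt{2\pi}\,b$. With Lemma~\ref{lem:ref}(i) and \eqref{eq:rho},
\[
\Gamma^{\aw}_{\cvx}\ge\frac1{2\pi b^2}=\frac{\sqrt n}{32\pi t}\ge\frac{\sqrt\rho}{202},
\]
which is the first lower bound in Proposition~\ref{prop:aw}. With Lemma~\ref{lem:ref}(iii) instead, the noise-agnostic penalty is at least $n/(18\pi t^2)\ge\rho/(72\pi)$. So for fixed $\delta$, convex classifiers lose order $\rho$ against a noise-agnostic adversary already in polylogarithmic dimension, with a budget smaller than the noise level that the nonlinear classifier tolerates.

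\subsection{The PRL and GLRT classifiers}

Now take $a=3t$ and $b=3t/\sqrt n$. The coordinate $y_0$ alone separates the families. PRL gives comparable weight to $\by$, which helps each pairwise test but makes different tests fail on different noise realizations.

\begin{proposition}\label{prop:prl}
In this problem, let $\sigma\ge\sigma_0=t\sqrt{8\pi/n}$. For every class in family $0$, PRL errs with probability at least $1/e$ even without an attack, and the GLRT has $P_k^{\aw}\ge1/(2e)$.
\end{proposition}

\begin{IEEEproof}
Let the true class be $(0,\bs_0)$ and condition on $\mathrm{sign}(\bZ_y)=\bs$. Write $\bv=(a,b\bs)$ and $\by'=(y_0,\by)$. We leave $\by'$ unattacked, so $\by'=\sigma(Z_0,\bZ_y)$. Note that $\sigma\sqrt{2n/\pi}\ge4t$.

\emph{PRL.} The test between $(0,\bs_0)$ and $(1,\bs)$ puts no weight on the labels, because $g_\epsilon(\frac34\epsilon)=0$. On $\by'$ its weights are
\[
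\bw=(w_0,\ w_1\bs/\sqrt n),\qquad w_0=\tfrac32t-\epsilon,\qquad w_1=\tfrac32t-1 .
\]
Since $t>2$, we have $w_0\le\frac32w_1$. The threshold is thus $\ip{\bw}{\bv}/2=\frac32t(w_0+w_1)<4tw_1$. The conditional mean of $\ip{\bw}{\by'}$ is $\sigma w_1\sqrt{2n/\pi}\ge4tw_1$. By (F3), class $(1,\bs)$ wins this test with probability at least $1/e$.

\emph{GLRT.} The adversary moves the two label blocks to $(\frac34\epsilon\bar\bs_0,\frac34\epsilon\bar\bs)$, midway between the two class means. The contribution of the labels to $C_{(0,\bs_0)}-C_{(1,\bs)}$ is then an odd function of the label noise. It is nonnegative with probability at least $1/2$, independently of $\by'$.

The function $\|g_\epsilon(\cdot)\|^2$ has the $2$-Lipschitz gradient $2g_\epsilon$. So the contribution of $\by'$ satisfies
\[
\|g_\epsilon(\by')\|^2-\|g_\epsilon(\by'-\bv)\|^2\ \ge\ 2\ip{\by'}{\bv}-2\epsilon\|\bv\|_1-\|\bv\|^2\ >\ 2\ip{\by'}{\bv}-24t^2,
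\]
where we used $\epsilon\|\bv\|_1\le6t<3t^2$ and $\|\bv\|^2=18t^2$. The conditional mean of $\ip{\by'}{\bv}$ is $3t\sigma\sqrt{2n/\pi}\ge12t^2$. By (F3), this contribution is positive with probability at least $1/e$. Hence $C_{(1,\bs)}<C_{(0,\bs_0)}$ with probability at least $1/(2e)$.
\end{IEEEproof}

By Lemma~\ref{lem:ref}(ii) and \eqref{eq:rho}, both rules lose a factor of at least $\sigma_0^{-2}=n/(8\pi t^2)\ge\rho/101$, even relative to a pairwise linear classifier. This completes the proof of Proposition~\ref{prop:aw}.

A majority vote among the PRL tests is suggested in~\cite{pmp} as an alternative. It does not remove this loss.

\begin{observation}
In the same problem, let $\sigma_0\le\sigma\le1$. Any rule that outputs a class whenever it wins all of its PRL tests has $P_k^{\aw}>1/3$ for every class in family $0$.
\end{observation}

To see this, let the adversary add $\epsilon\bar\bs$ to $\bx^1$, where $\bs=\mathrm{sign}(\bZ_y)$. Class $(1,\bs)$ has the same test against every class in family $0$, and wins it with probability at least $1/e$. Independently, all group sums of $\bx^1$ have the signs $\bs$ with probability at least $1-nQ(\epsilon\sqrt\ell/\sigma)\ge1-\delta/2$. The test of $(1,\bs)$ against $(1,\bs')$ compares with zero a positive combination of the signed group sums and of $s_ly_l\ge0$, over the indices where $s_l\ne s'_l$. So $(1,\bs)$ wins all of its tests with probability at least $(1-\delta/2)/e>1/3$.

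\subsection{Average error}

The adversarial risk in~\cite{pmp} averages over classes. Proposition~\ref{prop:convex} already bounds the average error. The linearization also has a version for arbitrary priors, if we allow a constant factor in the error.

\begin{observation}
If a classifier has noise-aware errors $\delta_1,\dots,\delta_M$ at level $\sigma$, then for any $\eta\in(0,1)$ some pairwise linear classifier has noise-aware errors at most $5\delta_k+\eta$ at level $\sigma\,(5\log(M/\eta))^{-1/4}$.
\end{observation}

Let the classes with $\delta_k\ge1/4$ lose all their tests against the other classes. For each remaining class, run the proof of Proposition~\ref{prop:linearize} with $\max(\delta_k,\eta/10)$ in place of $\delta$, with $p=1$, and with $\tau=(5\log(M/\eta))^{-1/4}$. Then $\tau^2r^2=2/5$, and the claim follows from \eqref{eq:master} because $4e^{1/5}<5$.

\section{Conclusion}

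With many classes, neither the optimality of linear boundaries nor the irrelevance of the adversary's knowledge of the noise survives. In the worst case, revealing the noise costs the full union bound, up to an additive constant. Against a noise-agnostic adversary, so does the restriction to convex decision regions, and no choice of hyperplanes can improve the worst-case guarantee of PRL by more than that constant. Against a noise-aware adversary, choosing the hyperplanes jointly reduces the penalty from order $\rho$ to order $\sqrt\rho$, which is the limit for convex regions.

We have not found the leading constants for the noise-aware adversary, and for the GLRT we prove only a lower bound. It would also be of interest to know how much pairwise boundaries of higher degree can recover.

\appendices
\section{A Convex Set of Safe Shifts}\label{app:convex}

We prove Lemma~\ref{lem:convex}. The map $\bv\mapsto P(\bv+\bZ\in B)$ is continuous, so
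\[
V=\{\bv:\ \|\bv\|\le r,\ P(\bv+\bZ\in B)\ge1/2\}
\]
is compact. If $V$ is empty, take $S=\R^d$. Otherwise let $\nu$ minimize
\[
I(\nu)=\iint e^{\ip{\bu}{\bv}}\,\nu(d\bu)\,\nu(d\bv)
\]
over probability measures on $V$. A minimizer exists by weak compactness.

The mixture of the laws of $\bu+\bZ$ with $\bu\sim\nu$ has likelihood ratio $\Lambda(\bz)=\int e^{\ip{\bu}{\bz}-\|\bu\|^2/2}\nu(d\bu)$ with respect to $\bZ$, and $\E\Lambda(\bZ)^2=I(\nu)$. By the definition of $V$ and the Cauchy--Schwarz inequality,
\[
\tfrac12\le\E\big[\Lambda(\bZ)\mathbf 1_{\{\bZ\in B\}}\big]\le\sqrt{\delta I(\nu)} .
\]
Hence $I(\nu)\ge1/(4\delta)$.

Define the convex function $h(\bv)=\int e^{\ip{\bu}{\bv}}\nu(d\bu)$. For $\bv\in V$, move a fraction $\alpha$ of the mass of $\nu$ to $\bv$. The derivative of $I$ at $\alpha=0$ is $2(h(\bv)-I(\nu))$, and it is nonnegative by minimality. Thus $h\ge1/(4\delta)$ on $V$.

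Take $S=\{\bv:h(\bv)<1/(4\delta)\}$. This set is open and convex, and it contains $\mathbf 0$ because $h(\mathbf 0)=1$. It misses $V$, which is (i). For $p\ge1$, Jensen's inequality gives
\[
\E\,h(\tau\bZ)^p\le\int\E\,e^{p\tau\ip{\bu}{\bZ}}\,\nu(d\bu)\le e^{p^2\tau^2r^2/2},
\]
and (ii) follows from Markov's inequality.

\section{Errors of the Benchmark Classifiers}\label{app:ref}

We prove Lemma~\ref{lem:ref}. For $i=0,1$, let $\hat\bs^i\in\{\pm1\}^n$ consist of the signs of the $n$ group sums of $\bx^i$. Each classifier chooses a family $i$ and outputs $(i,\hat\bs^i)$.

Under class $(i,\bs)$, whatever the attack, the $l$th group sum multiplied by $s_l$ is at least $\epsilon\ell/2$ plus a noise term of variance $\ell$. A noise-aware adversary can therefore cause $\hat\bs^i\ne\bs$ with probability at most $nQ(\epsilon\sqrt\ell/2)\le\delta/2$. It remains to choose the family, with additional error at most $e^{-t^2/2}=\delta/2$. An attack changes $\by$ by at most $\epsilon\sqrt n=1$ in norm.

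(i) Choose family $1$ if and only if $\|\by\|>\sqrt n+t+1$. Under family $0$, an error requires $\|\bZ_y\|>\sqrt n+t$, which has probability at most $e^{-t^2/2}$ by (F2). Under family $1$, an error requires $\|b\bs+\bZ_y\|\le\sqrt n+t+2$. By the variance bound in (F2), and since $2<t\le\sqrt n$,
\[
\big(\E\|b\bs+\bZ_y\|\big)^2\ge n+nb^2-1=n+16t\sqrt n-1\ge(\sqrt n+3t)^2\ge(\sqrt n+2t+2)^2 .
\]
So this event also has probability at most $e^{-t^2/2}$.

(ii) Choose the family by comparing $y_0$ with $3t/2$. The error is at most $Q(3t/2-\epsilon)\le Q(t)$. With ties counted as errors, this classifier is pairwise linear. Classes in different families are compared by $y_0$. Classes in the same family are compared by the first group sum in which their labels differ.

(iii) Choose family $1$ if and only if $\ip{\hat\bs^1}{\by}/\sqrt n>3t/2$. Under family $0$ and a fixed attack, $\hat\bs^1$ is independent of $\bZ_y$. The statistic is then at most $1$ plus a standard normal variable. Under class $(1,\bs)$, on the event $\hat\bs^1=\bs$, the statistic is at least $3t-1+\ip{\bs}{\bZ_y}/\sqrt n$. In both cases the additional error is at most $Q(3t/2-1)\le Q(t)$.

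\end{document}
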